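# A Short Proof of Multi-Step Generalized Policy Improvement by Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Alegre, Bazzan, Nowé and da Silva (2023), which bounds the return of an agent that plans for $h$ steps in an approximate model and then consults a library of policies. Adding constants to the model's rewards and to the library's values changes none of the agent's decisions, so we may assume that the planner is optimistic. The theorem then follows from two chains of inequalities, with no estimate of how model errors accumulate during planning. The resulting bound is stronger than the original, because its model-error term does not grow with $h$. We also show that one constant in the published statement must be corrected when rewards can be negative. The correction changes nothing for nonnegative rewards, and we recover the published inequality verbatim wherever its original proof is valid.

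## 1 Introduction

Generalized policy improvement (GPI) lets a reinforcement learning (RL) agent combine several policies into one that is at least as good as each of them (Barreto et al., 2017). Alegre et al. (2023) proposed $h$-GPI, which precedes this operation with $h$ steps of planning in an approximate model. Their main result, Theorem 1, bounds the loss caused by errors in the model and in the library's action values.

Their proof uses four lemmas and a limiting argument. Its central step is a multi-step simulation lemma, which solves a recursion for the distance between planning in the true model and planning in the approximate one.

We show that this distance is not needed. A constant reward bonus makes the planned values upper bounds on their exact counterparts, and it leaves the policy unchanged. Monotonicity carries this inequality through any number of planning steps. The bonus is paid for only once, when the policy is evaluated. The full proof is in Appendix A.1 and uses no auxiliary lemma.

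The published theorem needs one correction: as printed, it fails on a two-state problem with negative rewards (Section 4). We repair it by moving an absolute value inside a maximum. Section 3.1 states exactly how our results cover the printed version.

## 2 Background

We first fix notation and list the elementary facts that the proof uses.

### 2.1 Reinforcement learning

Consider a Markov decision process with a countable state space $\mathcal S$, a finite action space $\mathcal A$, transition probabilities $p$, bounded expected rewards $r(s,a)$ of either sign, and discount factor $\gamma\in[0,1)$. For a general measurable state space, read sums as integrals and take all functions to be measurable. Functions on $\mathcal S\times\mathcal A$ are bounded, and inequalities between them are pointwise.

For a policy $\sigma:\mathcal S\to\mathcal A$, the Bellman evaluation and optimality operators are

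$$
T_\sigma f(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)f(s',\sigma(s')),
$$

$$
Tf(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\max_{a'}f(s',a').
$$

Thus $T_\sigma f\le Tf$, with equality when $\sigma$ is *greedy* for $f$, meaning that $\sigma(s)\in\arg\max_a f(s,a)$ for all $s$. Any Bellman operator $B$, of either kind and for any model, is monotone and satisfies $B(f+b)=Bf+\gamma b$ for every real constant $b$. Hence

$$
f\le g+b\quad\Longrightarrow\quad Bf\le Bg+\gamma b. \tag{1}
$$

Let $q^\sigma$ be the action-value function of $\sigma$, and let $q^*=\sup_\sigma q^\sigma$. The only results we quote are the Bellman equations $q^\sigma=T_\sigma q^\sigma$ and $q^*=Tq^*$ (Puterman, 1994, Chapter 6). We write

$$
v_{\max}=\sup_{\sigma,s,a}|q^\sigma(s,a)|.
$$

### 2.2 Policy libraries and approximate models

The agent has policies $\pi_1,\dots,\pi_n$, estimates $\hat q^{\pi_i}$ of their action values, and a model $(\hat p,\hat r)$, where $\hat p$ is a transition kernel. We assume that, for all $i,s,a$,

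$$
|q^{\pi_i}(s,a)-\hat q^{\pi_i}(s,a)|\le\epsilon,\qquad
\sum_{s'}|p(s'|s,a)-\hat p(s'|s,a)|\le\epsilon_p,\qquad
|r(s,a)-\hat r(s,a)|\le\epsilon_r. \tag{2}
$$

Let $\hat T$ be the optimality operator of $(\hat p,\hat r)$, and set

$$
Q=\max_i q^{\pi_i},\qquad \hat Q=\max_i\hat q^{\pi_i},\qquad \eta=\epsilon_r+\gamma\epsilon_p v_{\max}.
$$

## 3 Multi-step generalized policy improvement by optimism

We begin with the policy to be analyzed and a second way of computing it.

**Definition 1** (Alegre et al., 2023). *For $h\ge0$, an $h$-GPI policy is any policy that is greedy for $\hat T^h\hat Q$.*

**Definition 2** (Optimistic planner). *Let $U_\sigma$ and $U$ be the Bellman operators of the model $(\hat p,\hat r+\eta)$. The optimistic terminal values and planned values are*

$$
G=\hat Q+\epsilon,\qquad F=U^hG.
$$

The functions $F$ and $\hat T^h\hat Q$ differ by a constant, so they have the same greedy policies. The shift is used only in the analysis, and the agent does not need to know $\epsilon$ or $\eta$.

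**Theorem 1.** *Assume (2), and let $\pi$ be an $h$-GPI policy. Put $\eta_0=0$ and $\eta_h=\eta$ for $h\ge1$. Then*

$$
q^\pi\ \ge\ T^hQ-\frac{2}{1-\gamma}\left(\gamma^h\epsilon+\eta_h\right). \tag{3}
$$

*In particular, with $c_h=\frac{1-\gamma^h}{1-\gamma}(\epsilon_r+\gamma\epsilon_pv_{\max})$,*

$$
q^\pi\ \ge\ T^hQ-\frac{2}{1-\gamma}\left(\gamma^h\epsilon+c_h\right)\ \ge\ Q-\frac{2}{1-\gamma}\left(\gamma^h\epsilon+c_h\right). \tag{4}
$$

> Inequality (4) is the guarantee of Alegre et al. Inequality (3) divides its model-error term by $1+\gamma+\dots+\gamma^{h-1}$ for every $h\ge1$.

The proof compares both sides of (3) with $F$. Optimism gives $T^hQ\le F$. Moreover, one further planning step lowers $F$ by at most $2\gamma^h\epsilon$, which forces the greedy policy to earn nearly $F$. All proofs appear in Appendix A.

For $h\ge1$, the right-hand side of (3) is nondecreasing in $h$. Once the model is used at all, a longer horizon never weakens this guarantee.

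The second theorem of Alegre et al., on transfer between tasks, improves in the same way and gains a factor $\gamma^h$ in its first term.

**Theorem 2.** *Consider tasks with rewards $r_{\mathbf w}(s,a)=\boldsymbol\phi(s,a)\cdot\mathbf w$, where $\|\boldsymbol\phi(s,a)\|\le\phi_{\max}$. Suppose that $\pi_i$ is optimal for task $\mathbf w_i$ and that (2) holds for task $\mathbf w$. Then an $h$-GPI policy $\pi$ for task $\mathbf w$ satisfies*

$$
q^*_{\mathbf w}-q^\pi_{\mathbf w}\le\frac{2}{1-\gamma}\left(\gamma^h\phi_{\max}\min_i\|\mathbf w-\mathbf w_i\|+\gamma^h\epsilon+\eta_h\right).
$$

### 3.1 The constant in the published statement

Where we have $v_{\max}$, Alegre et al. print

$$
v^*_{\max}=\Big|\sup_{s,a}q^*(s,a)\Big|=\Big|\sup_{\sigma,s,a}q^\sigma(s,a)\Big|.
$$

The two constants agree when rewards are nonnegative, and more generally when no action value lies below $-v^*_{\max}$. Neither plays a role when $\epsilon_p=0$ or $h=0$. In all these cases, (4) is exactly the printed theorem.

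Without some such condition, the printed theorem is false (Example 1). The gap lies between Equations (39) and (40) of Alegre et al., where an absolute value is bounded using only an upper bound. As applied in their theorem, that step requires condition (5) below with $V=v^*_{\max}$. For completeness, we cover every such instance as well. This result is not used in the proof of Theorem 1.

**Proposition 1.** *Assume (2), and let $V\ge0$ satisfy*

$$
\big|\max_a T^kQ(s,a)\big|\le V\qquad\text{for all } s \text{ and all } 0\le k<h. \tag{5}
$$

*Then every $h$-GPI policy satisfies (4) with $V$ in place of $v_{\max}$.*

## 4 Examples

The following examples show that a correction is necessary and that (3) is nearly tight.

**Example 1: the printed constant fails.** Take $\gamma=0.9$, two absorbing states $x,y$, actions $\{0,1\}$, and $r(s,a)=-a$. Then $q^*(s,a)=-a$, so $v^*_{\max}=0$. The library holds one exactly evaluated policy, which plays $0$ at $x$ and $1$ at $y$. Thus

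$$
Q(x,\cdot)=(0,-1),\qquad Q(y,\cdot)=(-9,-10).
$$

The model is exact, except that it sends $(x,0)$ to $y$ with probability $0.2$. So $\epsilon=\epsilon_r=0$ and $\epsilon_p=0.4$.

Take $h=1$. Since $\hat TQ(x,0)=-1.62<-1=\hat TQ(x,1)$, we have $\pi(x)=1$. Hence $q^\pi(x,0)=-9$, whereas $TQ(x,0)=Q(x,0)=0$. The loss is $9$, but the printed bound allows $7.2\,v^*_{\max}=0$. Replacing $v^*_{\max}$ by $\|q^*\|_\infty=1$ would not suffice either.

**Example 2: the penalty in (3) is tight up to a factor $\gamma$ when $\epsilon_p=0$.** Fix $h\ge1$, $\epsilon$ and $\epsilon_r$, and put $\Delta=2(\gamma^h\epsilon+\epsilon_r)$. Take states $z_0,\dots,z_h$ and actions *stay* and *go*. The pair $(z_0,\text{stay})$ returns to $z_0$ with reward $-\Delta$. Every other pair $(z_j,a)$ leads to $z_{\min(j+1,h)}$ with reward $0$. The library holds the policy that always goes, so $Q=q^*=r$.

Let $\hat p=p$. Let $\hat r-r$ equal $\epsilon_r$ at $(z_0,\text{stay})$ and $-\epsilon_r$ elsewhere. Let $\hat Q-Q$ equal $-\epsilon$ at $z_h$ and $\epsilon$ elsewhere.

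The optimistic reward is then $-2\gamma^h\epsilon$ at $(z_0,\text{stay})$ and $0$ elsewhere, while $\max_aG$ is $0$ at $z_h$ and $2\epsilon$ elsewhere. Hence $F(z_0,\text{go})=0$. Staying once and then going shows that $F(z_0,\text{stay})\ge0$. An $h$-GPI policy may therefore stay forever, and its loss at $(z_0,\text{stay})$ is $\gamma\Delta/(1-\gamma)$.

## 5 Discussion and related work

We compare our proof with the existing one and identify the sources of its ingredients.

**Proofs of GPI and $h$-GPI.** Barreto et al. (2017) proved the case $h=0$. The inequality $Q\le TQ$ underlies their result, as well as parallel rollout (Chang et al., 2004). The only published proof for general $h$ that we know is that of Alegre et al. (2023).

Their argument can be compressed with the self-bounding technique of Singh and Yee (1994), which we also use in our last step. Even after this compression, it must bound $\|\hat T^h\hat Q-T^hQ\|_\infty$ by setting up and solving an error recursion. Our proof of Proposition 1 is essentially this compressed argument.

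The proof of Theorem 1 removes the recursion, and the inequalities that it proves by induction contain no error terms. This also explains the better bound. When $\hat r=r+\epsilon_r$ and everything else is exact, the distance above equals $c_h$ although no decision changes.

**Shifting by constants.** The closest technique is the invariance argument of Efroni et al. (2018, 2019). They shift value estimates by constants, which preserves multi-step greedy policies, and then argue by monotonicity. Their analysis of noisy multi-step policy iteration also produces a term $2\gamma^h\epsilon$, and they trace the one-step shift to Bertsekas and Tsitsiklis (1996). We additionally shift the rewards of an approximate model, which absorbs its transition error.

**Optimism.** Our induction $T^kQ\le U^kG$ is the standard argument for exploration bonuses (Strehl and Littman, 2008; Azar et al., 2017). There, the bonus varies across state-action pairs in order to change the agent's behavior. Here it is constant, so the argument applies to the unmodified planner.

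**Planning with inexact models.** A loss of the form $2\eta/(1-\gamma)$ is familiar from the simulation lemma for an agent that solves its model exactly (Kearns and Singh, 2002). Bhardwaj et al. (2021) and Sikchi et al. (2022) compare lookahead policies with the optimal policy and obtain model-error terms that depend on the horizon. In a control-theoretic setting, Moldenhauer et al. (2026) obtain guarantees for model predictive control under model mismatch that do not deteriorate with the horizon.

## 6 Conclusions

An $h$-GPI agent makes the same decisions as an optimistic planner. This observation reduces its performance guarantee to the monotonicity of Bellman operators and a one-step comparison of the two models. It also removes the growth in $h$ from the model-error term.

**Limitations and future work.** Like the original theorem, ours assumes uniform error bounds and exact planning within the model. A nondecreasing lower bound does not imply that the actual return increases with $h$. We have not determined the best coefficient of $\epsilon_p$.

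## References

- L. N. Alegre, A. L. C. Bazzan, A. Nowé, and B. C. da Silva. Multi-step generalized policy improvement by leveraging approximate models. *NeurIPS*, 2023.
- M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- M. Bhardwaj, S. Choudhury, and B. Boots. Blending MPC & value function approximation for efficient reinforcement learning. *ICLR*, 2021.
- H. S. Chang, R. Givan, and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.
- Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
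- Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. How to combine tree-search methods in reinforcement learning. *AAAI*, 2019.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
- R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521, 2026.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- H. Sikchi, W. Zhou, and D. Held. Learning off-policy with online planning. *Proceedings of the 5th Conference on Robot Learning*, 2022.
- S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.
- A. L. Strehl and M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74, 2008.

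# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Recall that $U_\sigma$ and $U$ belong to the model $(\hat p,\hat r+\eta)$, that $G=\hat Q+\epsilon$, and that $\pi$ is greedy for $F=U^hG$.

By (2), we have $G-2\epsilon\le Q\le G$. Also by (2), if $|f|\le v_{\max}$, then replacing $(p,r)$ with $(\hat p,\hat r)$ changes $T_\sigma f$ by at most $\epsilon_r+\gamma\epsilon_pv_{\max}=\eta$. For such $f$ and every $\sigma$, therefore,

$$
T_\sigma f\le U_\sigma f\le T_\sigma f+2\eta. \tag{6}
$$

Choosing $\sigma$ greedy for $f$ gives the same inequalities for $T$ and $U$.

**The planner is optimistic.** Each $q^{\pi_i}=T_{\pi_i}q^{\pi_i}$ is at most $TQ$, so $Q\le TQ\le T^2Q\le\dots\le q^*$. Thus (6) applies to every $T^kQ$. Starting from $Q\le G$, induction gives

$$
T^{k+1}Q\le U(T^kQ)\le U^{k+1}G\qquad(k\ge0). \tag{7}
$$

In particular, $T^hQ\le F$ and $G-2\epsilon\le Q\le TQ\le UG$.

**The policy earns nearly its planned value.** Let $d=\sup_{s,a}(F-q^\pi)(s,a)$, which is finite. Applying $U^h$ to $G-2\epsilon\le UG$ gives the first step of

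$$
F-2\gamma^h\epsilon\ \le\ UF\ =\ U_\pi F\ \le\ U_\pi q^\pi+\gamma d\ \le\ q^\pi+2\eta+\gamma d. \tag{8}
$$

The remaining steps use, in order, the greediness of $\pi$, property (1), and (6) with $T_\pi q^\pi=q^\pi$. Subtracting $q^\pi$ and taking the supremum yields $(1-\gamma)d\le2(\gamma^h\epsilon+\eta)$. Since $q^\pi\ge F-d\ge T^hQ-d$, this proves (3) for $h\ge1$.

For $h=0$, the policy does not depend on the model, so we apply the same argument to the exact model, for which $\eta=0$. Finally, (4) follows from $\eta_h\le c_h$ and $Q\le T^hQ$. $\square$

### A.2 Proof of Theorem 2

Choose $i$ minimizing $\|\mathbf w-\mathbf w_i\|$, and let $b=\phi_{\max}\|\mathbf w-\mathbf w_i\|/(1-\gamma)$. By Cauchy–Schwarz, the rewards of the two tasks differ by at most $(1-\gamma)b$, so the action values of any fixed policy differ by at most $b$. Because $\pi_i$ is optimal for $\mathbf w_i$, every policy $\sigma$ satisfies

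$$
q^\sigma_{\mathbf w}\le q^\sigma_{\mathbf w_i}+b\le q^{\pi_i}_{\mathbf w_i}+b\le q^{\pi_i}_{\mathbf w}+2b\le Q+2b.
$$

Taking the supremum over $\sigma$ and applying $T^h$ gives $q^*_{\mathbf w}\le T^hQ+2\gamma^hb$. Combining this with (3) proves the claim. $\square$

### A.3 Proof of Proposition 1

Define $\eta$, $c_k$, $U$, $F$ and $d$ as before, with $V$ in place of $v_{\max}$. Put $\delta_k=\gamma^k\epsilon+c_k$, so that $\delta_0=\epsilon$ and $\delta_{k+1}=\gamma\delta_k+\eta$.

The inequalities $Tf\le Uf\le Tf+2\eta$ require only $|\max_af(s,a)|\le V$ for all $s$. By (5), they hold for $f=T^kQ$ with $k<h$. Starting from $Q\le G\le Q+2\epsilon$, induction with (1) gives

$$
T^kQ\le U^kG\le T^kQ+2\delta_k\qquad(0\le k\le h).
$$

The sequence $T^kQ$ is nondecreasing, as shown in Appendix A.1, and $\pi$ is greedy for $F$. Hence

$$
F-2\delta_h\le T^hQ\le T^{h+1}Q\le TF=T_\pi F\le q^\pi+\gamma d.
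$$

It follows that $d\le2\delta_h/(1-\gamma)$. The inequalities $q^\pi\ge F-d$ and $F\ge T^hQ\ge Q$ now give (4). $\square$
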